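\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\newcommand{\hrho}{\widehat{\boldsymbol{\rho}}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\stair}{\uparrow\uparrow}

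\title{The stopped Keyl's algorithm:\\ unbiased density matrices and exact Gaussian samples\\ from an unknown quantum state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The debiased Keyl's algorithm~\cite{PSW25} estimates a mixed state without bias, but its output can have negative eigenvalues. With a fixed number of copies this is unavoidable. We ask what happens if the algorithm may decide when to stop.

Let $\rho\in\C^{d\times d}$ be an unknown state with eigenvalues $\alpha_1\ge\cdots\ge\alpha_d>0$. We grow the Young diagram of weak Schur sampling one copy at a time, and stop when its last row reaches a prescribed length. This gives the following results.
\begin{itemize}
\item[$\circ$] There is an estimator which is exactly unbiased and is always a density matrix. It reaches expected trace distance $\epsilon$ with at most $\lceil d^2/\epsilon^2\rceil+4d/\alpha_d$ copies in expectation. Any estimator with these two properties needs $\tr(\rho^{-1})$ copies.
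\item[$\circ$] Stopping at length $m$ and measuring yields $m$ \emph{exactly} independent, \emph{exactly} Gaussian vectors with covariance $\rho^{-1}$. On every state, our stopping time is stochastically smallest among all algorithms for this task. Conversely, $d+k$ such vectors suffice to prepare $\rho^{\otimes k}$ exactly.
\item[$\circ$] The state $\rho^{\otimes k}$ can be sent through a classical channel, or transposed, with zero error from $(\sqrt{k\alpha_1/\alpha_d}+2\sqrt{d/\alpha_d})^2$ copies in expectation. Both tasks need $k\alpha_1/\alpha_d$ copies, so the optimal rate is the condition number of $\rho$.
\item[$\circ$] The Scrooge ensemble of $\rho$ can be sampled exactly. The optimal time to stop is when the diagram first contains a $d\times d$ square.
\end{itemize}
\end{abstract}

\tableofcontents

\part{Introduction}

\section{Introduction}

In \emph{inverse sampling}, one fixes the number of successes and lets the number of trials be random. Haldane~\cite{Hal45} used it to estimate small frequencies, and it yields unbiased estimators which no sample of fixed size can provide. This work develops inverse sampling for quantum state tomography.

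Our starting point is the debiased Keyl's algorithm of Pelecanos, Spilecki, and Wright~\cite{PSW25}. Like Keyl's algorithm~\cite{Key06}, it measures a Young diagram and a basis. It then removes the bias by moving boxes from the short rows of the diagram to the long rows. The short rows can end up with negative length, so the output need not be a quantum state. The same is true of the later unbiased estimators based on random purification~\cite{PSTW25}. Indeed, Schwemmer et al.~\cite{SKR+15} showed that a tomography algorithm which uses a fixed number of copies and always outputs a state must be biased.

The form of the correction suggests a question. The last row gives away at most $d-1$ boxes, however many copies there are, and if $\rho$ has full rank then this row eventually has that many to give. \emph{Can one wait until it does, and obtain an unbiased estimator which is always a state?} The difficulty is that a stopping rule which looks at the data normally introduces a bias of its own.

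We show that the answer is yes, and that the new bias is cancelled by deleting one box. We then show that the same stopping rule gives an exact correspondence between copies of $\rho$ and classical Gaussian vectors with covariance $\rho^{-1}$.

Throughout, $d\ge2$, and $\rho$ has eigenvalues $\alpha_1\ge\cdots\ge\alpha_d>0$ and condition number $\kappa=\alpha_1/\alpha_d$. An algorithm knows nothing about $\rho$ except $d$. It must halt with probability one, and be correct, on \emph{every} full-rank state. We write $\bN$ for the number of copies it uses.

\subsection{Stopping tomography algorithms}

\subsubsection{The classical case}

Flip a coin of bias $p$ until it has landed heads $m\ge2$ times, and let $\bN$ be the number of flips. The empirical frequency $m/\bN$ is biased, because the last flip is always heads. Haldane's estimator $(m-1)/(\bN-1)$ discards that flip. It is unbiased because the remaining flips are exchangeable, so it equals the conditional probability that the first flip was heads~\cite{GMS46,Bla47}.

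\subsubsection{The stopped Keyl's algorithm}

Weak Schur sampling can be repeated after each new copy arrives. This produces Young diagrams $\blambda^{(1)},\blambda^{(2)},\ldots$, each with one more box than the last. Our analogue of the time of the $m$-th heads is
\[
\btau_m=\min\{j:\blambda^{(j)}_d=m\}.
\]
Thus $\btau_d$ is the first time the diagram contains a $d\times d$ square. We use the staircase form of box donation from~\cite{PSW25}, namely $\lambda^{\stair}_i=\lambda_i+d-2i+1$, and view $\lambda^{\stair}$ as a diagonal matrix.

\begin{definition}[Stopped Keyl's algorithm]\label{def:alg}
Given a parameter $n\ge1$:
\begin{enumerate}
\item Grow the diagram until time $\bN=\max\{n,\btau_d\}$. Let $\blambda$ be the final diagram.
\item Perform Keyl's measurement, obtaining $\bU\in U(d)$.
\item If $\bN=n$, set $\bmu=\blambda$. Otherwise delete the newest box and set $\bmu=\blambda-e_d$.
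\item Output $\hrho=\bU\bmu^{\stair}\bU^\dagger/|\bmu|$.
\end{enumerate}
\end{definition}

\begin{theorem}[An unbiased density matrix]\label{thm:stopped}
The output $\hrho$ is always a density matrix, and $\E[\hrho]=\rho$. Moreover,
\[
\E\|\hrho-\rho\|_2^2\le\frac{7d}{3n},\qquad
\E[\mathrm{D}_{\mathrm{tr}}(\hrho,\rho)]\le\frac{d}{\sqrt n},\qquad
\E[\bN]\le n+\frac{4d}{\alpha_d}.
\]
\end{theorem}

Taking $n=\lceil d^2/\epsilon^2\rceil$ matches the optimal fixed-sample rate~\cite{OW16,HHJ+16}, up to the additive term $4d/\alpha_d$. Some such term is necessary.

\begin{theorem}[The cost of positivity]\label{thm:cost}
Any algorithm whose output is a density matrix with mean $\rho$ has $\E[\bN]\ge\tr(\rho^{-1})$ on every state $\rho$.
\end{theorem}

For $\delta\le1/d$, some state $\rho\succeq\delta I$ has $\tr(\rho^{-1})\ge(d-1)/\delta$. So the worst-case cost on such states is $\Theta(d/\delta)$.

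\subsubsection{Gaussian samples}

Let $\mathcal N(\rho^{-1})$ be the complex Gaussian distribution on $\C^d$ with density $\pi^{-d}\det(\rho)\,e^{-g^\dagger\rho g}$. Our main result is that it can be sampled exactly, and that $\btau_m$ is exactly the time this takes.

\begin{theorem}[From copies to Gaussians]\label{thm:gauss}
For every $m\ge1$, there is a measurement at time $\btau_m$ whose outcome consists of $m$ independent samples $\bg_1,\ldots,\bg_m$ from $\mathcal N(\rho^{-1})$. With $\bW=\sum_i\bg_i\bg_i^\dagger$,
\[
\E[\btau_m]=\E\|\bW\|\le\Big(\sqrt{\tr(\rho^{-1})}+\sqrt{m/\alpha_d}\Big)^2,
\]
where $\|\cdot\|$ is the operator norm. Any algorithm with this output distribution satisfies $\Pr[\bN\le n]\le\Pr[\btau_m\le n]$ for every $n$ and every $\rho$.
\end{theorem}

The finite-sample theory of Wishart matrices therefore applies to quantum states. For example, $\bW/m$ is an unbiased estimator of $\rho^{-1}$. Also, the law of $\rho^{1/2}\bW\rho^{1/2}$ does not depend on $\rho$, which gives confidence regions with exact coverage.

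There is also a conversion in the other direction, governed by the first row of the diagram.

\begin{theorem}[From Gaussians to copies]\label{thm:reverse}
Let $a,k\ge1$. Given $d+a$ samples from $\mathcal N(\rho^{-1})$, one can prepare the subnormalized state
\[
\sum_{\mu\vdash k,\ \mu_1\le a}\Pi_\mu\,\rho^{\otimes k},
\]
and report failure with the remaining probability. Here $\Pi_\mu$ is the weak Schur sampling projector. If $a\ge k$, the output is exactly $\rho^{\otimes k}$. If $a\ge k\alpha_1+2\sqrt k+\sqrt{k\ln(1/\delta)/2}$, the failure probability is at most $\delta$.
\end{theorem}

Two earlier lines of work are closest to these results. First, a continuous-time version of $\btau_m$ is a last passage time, which is known to have the same law as $\|\bW\|$~\cite{Joh00,BBP05}. So the formula $\E[\btau_m]=\E\|\bW\|$ is not new in itself. What is new is a measurement, independent of $\rho$, which produces the whole matrix $\bW$, eigenvectors included, together with its optimality. Second, quantum local asymptotic normality~\cite{KG09} compares $\rho^{\otimes n}$ with a Gaussian model. That comparison is local and asymptotic, and its model is partly quantum. Ours is global and exact, and its model is classical.

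\subsection{Application 1: classical transmission and transposition}

Suppose a sender has copies of $\rho$ and a classical channel, but no shared entanglement. The receiver wants $k$ qudits whose state, averaged over the message, is $\rho^{\otimes k}$. A receiver who can prepare this can equally prepare $(\rho^T)^{\otimes k}$.

With a fixed number of copies, exact transposition is impossible even for $k=1$, and prior work studies approximations. Dong et al.~\cite{DQSM19} and Brzi\'c et al.~\cite{BGSQ26} study how much white noise must be added. Fanizza et al.~\cite{FGSS26} show that $\Theta(krd/\epsilon)$ copies are needed for fidelity $1-\epsilon$ on worst-case states of rank $r$. For qubits, Kazi and Marvian~\cite{KM26} determine asymptotic conversion rates, including rates for measure-and-prepare conversion. We allow a random number of copies, as in the classical theory of Bernoulli factories~\cite{KO94}. This gives zero error and the optimal rate in every dimension.

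\begin{theorem}[Exact classical transmission]\label{thm:send}
For every $k\ge1$, there is a measure-and-prepare algorithm whose average output is exactly $\rho^{\otimes k}$, with
\[
\E[\bN]\le\Big(\sqrt{k\kappa}+2\sqrt{d/\alpha_d}\Big)^2.
\]
Every such algorithm has $\E[\bN]\ge\max\{k\kappa,\tr(\rho^{-1})\}$ on every state. The same lower bound holds for every quantum algorithm whose average output is $(\rho^T)^{\otimes k}$.
\end{theorem}

Thus both tasks cost $\kappa$ copies per output as $k\to\infty$. In particular, coherent processing does not improve the rate of exact transposition.

\subsection{Application 2: the Scrooge ensemble}

The \emph{Scrooge ensemble} of Jozsa, Robb, and Wootters~\cite{JRW94} is the ensemble of pure states with mean $\rho$ which has the least accessible information. Its density with respect to the uniform measure is
\begin{equation}\label{eq:scrooge}
\frac{d}{\det(\rho)\,\bra v\rho^{-1}\ket v^{d+1}}.
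\end{equation}
Wu et al.~\cite{WTP+26} use copies of $\rho$ to estimate properties of this ensemble. We sample from it.

\begin{theorem}[Scrooge sampling]\label{thm:scrooge}
There is a measurement at time $\btau_d$ whose outcome is a classical description of a sample from the Scrooge ensemble of $\rho$. Any algorithm with this output distribution satisfies $\Pr[\bN\le n]\le\Pr[\btau_d\le n]$ for every $n$ and every $\rho$.
\end{theorem}

\subsection{Technical overview}

\paragraph{Deleting the last copy.} The first moment formula of~\cite{PSW25} says that $\bU\blambda^{\stair}\bU^\dagger$ estimates the sum of the one-copy marginals, on any input. After stopping, all copies but the last are exchangeable, so we want to subtract the last marginal. When the newest box lies in row $d$, this marginal turns out to be the mean of $\bU\ketbra d\bU^\dagger$. Subtracting it deletes one box.

\paragraph{Finding the Gaussian.} Since $\tr(\rho)=1$, the Gaussian likelihood factors as
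\begin{equation}\label{eq:factor}
\det(\rho)^m e^{-\tr(\rho W)}=e^{-\|W\|}\cdot\det(\rho)^m e^{\tr(\rho B)},\qquad B=\|W\|I-W.
\end{equation}
Because $B\succeq0$, the power series of $e^{\tr(\rho B)}$ pairs the tensor powers of $\rho$ with positive operators. Because $B$ is singular, only diagrams with an empty last row occur. The factor $\det(\rho)^m$ then adds $m$ full columns, giving exactly the diagrams seen at time $\btau_m$. This tells us what the measurement operators should be. Our Main Lemma shows that they integrate to the identity.

\paragraph{Lower bounds.} A measurement operator which overlaps a diagram with $\lambda_d=j$ has probability at least of order $\alpha_d^{\,j}$ near a generic singular state. An outcome whose probability must be $O(\alpha_d^m)$ therefore cannot be produced before time $\btau_m$. The bound $k\kappa$ is different. It combines the right logarithmic derivative bound of Yuen and Lax~\cite{YL73} with the idea of Wolfowitz's sequential Cram\'er--Rao bound~\cite{Wol47}.

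\subsection{Open problems}

\begin{enumerate}
\item \textbf{(Instance optimality)} Theorems~\ref{thm:stopped} and~\ref{thm:cost} match in the worst case, but not on every state. If a single eigenvalue is very small, they differ by a factor of order $d$. What is the right bound for each spectrum?
\item \textbf{(Efficiency)} We count only copies. Can the measurement in Theorem~\ref{thm:gauss} be implemented efficiently?
\end{enumerate}

\subsection{Paper organization}

\begin{itemize}
\item[$\circ$] The rest of Part I contains preliminaries and proves Theorems~\ref{thm:stopped}, \ref{thm:gauss} and~\ref{thm:reverse}, using the Main Lemma as a black box.
\item[$\circ$] Part II contains the two applications and the proof of Theorem~\ref{thm:cost}.
\item[$\circ$] Part III proves the Main Lemma.
\end{itemize}

\section{Preliminaries}

Random variables are written in boldface. An \emph{algorithm} receives copies one at a time. Before each request, it applies an arbitrary instrument to everything it holds and decides whether to halt. So for each set $A$ of classical outputs, there is an effect $0\preceq M\preceq I$ on $n$ qudits with $\Pr[\bN\le n,\ \text{output}\in A]=\tr(M\rho^{\otimes n})$.

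\subsection{Representation theory}

All Young diagrams have at most $d$ rows. Schur--Weyl duality gives $(\C^d)^{\otimes n}\cong\bigoplus_{\lambda\vdash n}\mathrm{Sp}_\lambda\otimes V_\lambda$, under which $R^{\otimes n}$ becomes $\bigoplus_\lambda I\otimes\nu_\lambda(R)$. Let $\Pi_\lambda$ be the projector onto the $\lambda$ summand, let $s_\lambda(R)=\tr\nu_\lambda(R)$, and let $\ket{T^\lambda}\in V_\lambda$ be the highest weight vector.

Let $f^{\lambda/\mu}$ be the number of ways to grow $\mu$ into $\lambda$ one box at a time, and let $f^\lambda=f^{\lambda/\varnothing}=\dim\mathrm{Sp}_\lambda$. Pieri's rule gives
\begin{equation}\label{eq:pieri}
s_\mu(R)\,e^{t\tr R}=\sum_{\lambda\supseteq\mu}f^{\lambda/\mu}\,\frac{t^{|\lambda|-|\mu|}}{(|\lambda|-|\mu|)!}\,s_\lambda(R).
\end{equation}
We write $\eta+m$ for $(\eta_1+m,\ldots,\eta_d+m)$. We identify $V_{\eta+m}$ with $V_\eta$, so that $\nu_{\eta+m}(R)=\det(R)^m\nu_\eta(R)$.

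Keyl's measurement on $V_\lambda$ has effects $\dim(V_\lambda)\,\nu_\lambda(U)\ketbra{T^\lambda}\nu_\lambda(U)^\dagger\,\dd U$. Let $K_\lambda(\dd U)$ be the corresponding effect on $n$ qudits. It is shown in~\cite{PSW25} that
\[
\sum_{\lambda\vdash n}\int K_\lambda(\dd U)\otimes U\lambda^{\stair}U^\dagger=\sum_{i=1}^n\mathrm{SWAP}_{i,n+1}.
\]
We use this in the following form.

\begin{theorem}[\cite{PSW25}]\label{thm:psw}
For any operator $\omega$ on $n$ qudits with one-qudit marginals $\omega_1,\ldots,\omega_n$,
\[
\sum_{\lambda\vdash n}\int\tr\big(K_\lambda(\dd U)\,\omega\big)\,U\lambda^{\stair}U^\dagger=\omega_1+\cdots+\omega_n.
\]
\end{theorem}

\subsection{Sequential weak Schur sampling}

When copy $j$ arrives, measure $\{\Pi_\lambda\}_{\lambda\vdash j}$ on the first $j$ copies and call the outcome $\blambda^{(j)}$; see~\cite{CM23}. All of these projectors commute with each other and with the tensor powers of $\rho$. By the branching rule for the symmetric group, each path of diagrams ending at $\lambda$ selects one basis vector of $\mathrm{Sp}_\lambda$. It leaves the subnormalized state $\nu_\lambda(\rho)$ in $V_\lambda$, and so has probability $s_\lambda(\rho)$.

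This is also the law of the shapes produced by the RSK algorithm on an i.i.d.\ word with letter distribution $\alpha$. By Greene's theorem~\cite{Gre74}, $\blambda^{(j)}_d$ is then the largest number of disjoint subsequences $(d,d-1,\ldots,1)$ among the first $j$ letters. In particular, $\btau_m$ is finite with probability one. Likewise, $\blambda^{(j)}_1$ is the length of the longest weakly increasing subsequence, and \cite[Theorem 1.4]{OW17} gives
\begin{equation}\label{eq:ow}
\E[\blambda_1^{(k)}]\le k\alpha_1+2\sqrt k.
\end{equation}

The next lemma gives all of our upper bounds on the number of copies. Its proof is the standard comparison of RSK with queues in series; see~\cite{OCo03}.

\begin{lemma}[Waiting time]\label{lem:wait}
If $\bN$ is a finite index determined by the path of diagrams, then
\[
\E[\bN]\le\Big(\sqrt{\tr(\rho^{-1})}+\sqrt{\E[\blambda_d^{(\bN)}]/\alpha_d}\Big)^2.
\]
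\end{lemma}

\begin{proof}
Place the letters at the points of an independent Poisson process of rate $1$, and let $\bD(s)$ be the length of row $d$ at time $s$. Fix $0<z<\alpha_d$. Add a new letter $0$ at the points of an independent Poisson process $\bA$ of rate $z$. Let $\bD^+(t)$ be the largest number of disjoint subsequences $(d,\ldots,1,0)$ in $[0,t]$. For $s\le t$, at most $\bD(s)$ of these end by time $s$, and at most $\bA(t)-\bA(s)$ end later. Hence
\[
\sup_{s\le t}\big(\bA(s)-\bD(s)\big)\le\bA(t)-\bD^+(t).
\]

Now read $[0,t]$ backwards. Treat each $0$ as an arrival to $d$ initially empty queues in series, and each letter $i\ge1$ as a service opportunity at queue $i$. The customers who leave the last queue trace out disjoint subsequences of the required form. So the right-hand side is at most the number of customers left in the system. Its mean is at most the stationary mean, which is $\sum_iz/(\alpha_i-z)$ by Jackson's theorem~\cite{Jac57}.

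Average over $\bA$ using Jensen's inequality, and let $t\to\infty$. This gives $\E\sup_s(zs-\bD(s))\le\sum_iz/(\alpha_i-z)$. Take $s$ to be the arrival time of the $\bN$-th letter, whose mean is $\E[\bN]$. With $z=x\alpha_d$, we get
\[
\E[\bN]\le\frac{\E[\blambda_d^{(\bN)}]}{z}+\sum_i\frac1{\alpha_i-z}\le\frac{\E[\blambda_d^{(\bN)}]}{x\alpha_d}+\frac{\tr(\rho^{-1})}{1-x}.
\]
Optimizing over $0<x<1$ completes the proof.
\end{proof}

\subsection{Wishart matrices}

Let $\gamma_m$ be the image of the measure $\pi^{-dm}\,\dd g_1\cdots\dd g_m$ under $W=\sum_ig_ig_i^\dagger$. Then $\int e^{-\tr(RW)}\gamma_m(\dd W)=\det(R)^{-m}$ for $R\succ0$, and the matrix $\bW$ of Theorem~\ref{thm:gauss} has law $\det(\rho)^me^{-\tr(\rho W)}\gamma_m(\dd W)$.

We use two classical facts~\cite{Goo63,Jam64}. First, $\gamma_d$ is a multiple of Lebesgue measure on the positive definite cone. We write it as $\dd W$. For $a\ge0$,
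\begin{equation}\label{eq:density}
\gamma_{d+a}(\dd W)=\prod_{i=1}^d\frac{(i-1)!}{(a+i-1)!}\cdot\det(W)^a\,\dd W.
\end{equation}
Second,
\begin{equation}\label{eq:gamma}
\int_{B\succ0}e^{-\tr(RB)}\,\nu_\eta(B)\,\dd B=\prod_{i=1}^d\frac{(\eta_i+d-i)!}{(d-i)!}\cdot\det(R)^{-d}\,\nu_\eta(R^{-1}).
\end{equation}
This is usually stated after taking the trace. The operator form follows by a change of variables to $R=I$ and Schur's lemma. By the hook-content formula, the product in~\eqref{eq:gamma} equals $|\eta|!\dim(V_\eta)/f^\eta$.

Define $C_a(\mu)=\prod_{(i,j)\in\mu}(a+i-j)$. It is positive if $\mu_1\le a$ and zero otherwise. Suppose $\mu_1\le a$, and take $\eta=(a-\mu_d,\ldots,a-\mu_1)$. Then $\nu_\eta(W)\cong\det(W)^a\nu_\mu(W^{-1})^T$, so~\eqref{eq:density} and~\eqref{eq:gamma} give the inverse Wishart moments (cf.~\cite{GLM03}):
\begin{equation}\label{eq:inverse}
C_a(\mu)\int e^{-\tr(RW)}\,\nu_\mu(W^{-1})\,\gamma_{d+a}(\dd W)=\det(R)^{-d-a}\,\nu_\mu(R).
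\end{equation}

\section{The stopped Keyl's algorithm}

We first compute the marginal of the last copy.

\begin{lemma}[The last copy]\label{lem:last}
Let $\lambda\vdash j$ with $\lambda_d\ge1$, and let $\mu=\lambda-e_d$. If $\omega\succeq0$ is supported on the range of $(\Pi_\mu\otimes I)\Pi_\lambda$, then
\[
\omega_j=\int\tr\big(K_\lambda(\dd U)\,\omega\big)\,U\ketbra dU^\dagger.
\]
\end{lemma}

\begin{proof}
The range is $\mathrm{Sp}_\mu\otimes J(V_\lambda)$, where $J:V_\lambda\to V_\mu\otimes\C^d$ is an isometric intertwiner. We may trace out $\mathrm{Sp}_\mu$, and by linearity assume that what remains is a pure state $J\ket\psi$. Define an intertwiner
\[
G:V_\lambda\otimes\overline{\C^d}\to V_\mu,\qquad G\big(\ket\psi\otimes\ket{\bar v}\big)=(I\otimes\bra v)J\ket\psi.
\]
The irrep $V_\mu$ occurs once in the domain, so $G^\dagger G$ is a multiple of the projector onto it. Its trace is $\tr(J^\dagger J)=\dim V_\lambda$.

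The vector $\ket{T^\lambda}\otimes\ket{\bar d}$ is a product of highest weight vectors, and has weight $\lambda-e_d$. It therefore lies in this copy of $V_\mu$. By Schur's lemma,
\[
G^\dagger G=\dim(V_\lambda)\int\nu_\lambda(U)\ketbra{T^\lambda}\nu_\lambda(U)^\dagger\otimes\overline{U\ketbra dU^\dagger}\;\dd U.
\]
Take the expectation of both sides in $\ket\psi\otimes\ket{\bar v}$. The result is the claimed identity, evaluated in the arbitrary vector $\ket v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stopped}]
We always have $\bmu_d\ge d-1$. The entries of $\bmu^{\stair}$ are decreasing, they sum to $|\bmu|$, and the last is $\bmu_d-d+1\ge0$. So $\hrho$ is a density matrix. Lemma~\ref{lem:wait} and $\tr(\rho^{-1})\le d/\alpha_d$ give $\E[\btau_d]\le4d/\alpha_d$, which bounds $\E[\bN]$.

\paragraph{The first moment.} The event that the algorithm halts with diagram $\lambda\vdash j$ has projector
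\[
Q_\lambda=\begin{cases}\Pi_\lambda&\text{if $j=n$ and $\lambda_d\ge d$},\\(\Pi_{\lambda-e_d}\otimes I)\Pi_\lambda&\text{if $j>n$ and $\lambda_d=d$}.\end{cases}
\]
It leaves the subnormalized state $\omega^\lambda=Q_\lambda\rho^{\otimes j}$. Let $\mu$ be as in Definition~\ref{def:alg}. In both cases, $\omega^\lambda$ is invariant under permutations of the first $|\mu|$ copies, and $|\mu|\ge\max\{n,d^2-1\}$.

Pad the $Q_\lambda$ with identities. The operator $\rho^{\otimes L}-\sum_{|\lambda|\le L}Q_\lambda\rho^{\otimes L}$ is positive and has trace $\Pr[\bN>L]$, which tends to $0$. Taking marginals on the first two copies gives
\begin{equation}\label{eq:marginal}
\sum_\lambda\omega^\lambda_{12}=\rho\otimes\rho.
\end{equation}
By Theorem~\ref{thm:psw}, and by Lemma~\ref{lem:last} when $j>n$,
\[
\int\tr\big(K_\lambda(\dd U)\,\omega^\lambda\big)\,U\mu^{\stair}U^\dagger=\omega^\lambda_1+\cdots+\omega^\lambda_{|\mu|}=|\mu|\cdot\omega^\lambda_1.
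\]
Hence $\E[\hrho]=\sum_\lambda\omega_1^\lambda=\rho$.

\paragraph{The second moment.} On the range of $\Pi_\mu$, the average of all transpositions is the scalar
\[
q(\mu)=\frac{\sum_i\mu_i(\mu_i-2i+1)}{|\mu|(|\mu|-1)}\in[-1,1].
\]
So $\tr(\mathrm{SWAP}\cdot\omega_{12}^\lambda)=q(\mu)\tr(\omega^\lambda)$, and~\eqref{eq:marginal} gives $\E[q(\bmu)]=\tr(\rho^2)$. Expanding the square,
\begin{align*}
\sum_i(\mu_i^{\stair})^2&=|\mu|(|\mu|-1)\,q(\mu)+\sum_i\mu_i(2d-2i+1)+\frac{d(d^2-1)}3\\
&\le|\mu|^2q(\mu)+|\mu|+(2d-1)|\mu|+\frac d3|\mu|.
\end{align*}
Therefore $\E\|\hrho-\rho\|_2^2=\E\tr(\hrho^2)-\tr(\rho^2)\le7d/(3n)$. The trace distance bound follows from $\mathrm{D}_{\mathrm{tr}}(\hrho,\rho)\le\frac12\sqrt d\,\|\hrho-\rho\|_2$ and Jensen's inequality.
\end{proof}

\section{Gaussian samples}

\subsection{The Wishart measurement}

For use in Section~\ref{sec:send}, we allow the path to start from a diagram $\mu$. Call $(\mu,m)$ \emph{admissible} if either $\mu=\varnothing$ and $m\ge1$, or $m\ge\mu_1+d$. Define
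\[
\Lambda_{\varnothing,m}=\gamma_m,\qquad\Lambda_{\mu,m}(\dd W)=C_{m-d}(\mu)\,s_\mu(W^{-1})\,\gamma_m(\dd W).
\]
By~\eqref{eq:inverse}, every admissible pair satisfies
\begin{equation}\label{eq:laplace}
\int e^{-\tr(RW)}\Lambda_{\mu,m}(\dd W)=s_\mu(R)\det(R)^{-m}.
\end{equation}
Set $\phi_\eta(B)=\frac{f^\eta}{|\eta|!}\,\nu_\eta(B)$. By Schur--Weyl duality,
\begin{equation}\label{eq:exp}
\sum_{\eta\vdash j}\tr\big(\phi_\eta(B)\,\nu_\eta(R)\big)=\frac{\tr(RB)^j}{j!}.
\end{equation}

\begin{definition}[Wishart measurement]
Let $(\mu,m)$ be admissible, and let $\lambda=\eta+m$ with $\eta_d=0$. The \emph{Wishart measurement} on $V_\lambda$ has effects
\[
M_\lambda(\dd W)=\frac{e^{-\|W\|}}{f^{(\lambda-e_d)/\mu}}\cdot\phi_\eta\big(\|W\|I-W\big)\cdot\Lambda_{\mu,m}(\dd W).
\]
When $\mu=\varnothing$, we may index the effects by $(g_1,\ldots,g_m)$, replacing $\gamma_m(\dd W)$ with $\pi^{-dm}\dd g_1\cdots\dd g_m$.
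\end{definition}

The denominator is nonzero because $\mu\subseteq\lambda-e_d$. The effects are positive because $\|W\|I-W\succeq0$. We prove the following in Section~\ref{sec:main}.

\begin{lemma}[Main Lemma]\label{lem:main}
The Wishart measurement is a POVM. That is, $\int M_\lambda(\dd W)=I$.
\end{lemma}

\begin{lemma}[The outcome distribution]\label{lem:law}
Let $(\mu,m)$ be admissible with $\mu\vdash k$. On the event $\blambda^{(k)}=\mu$, continue until time $\btau_m$ and perform the Wishart measurement, obtaining $\bW$. Then
\[
\Pr[\blambda^{(k)}=\mu,\ \bW\in\dd W]=f^\mu\det(\rho)^m\,e^{-\tr(\rho W)}\,\Lambda_{\mu,m}(\dd W).
\]
Given this outcome, $\btau_m-dm$ is Poisson with mean $\|W\|-\tr(\rho W)$.
\end{lemma}

\begin{proof}
The diagram at time $\btau_m$ is $\lambda=\eta+m$ for some $\eta$ with $\eta_d=0$, and its newest box is in row $d$. There are $f^\mu f^{(\lambda-e_d)/\mu}$ paths through $\mu$ which stop at $\lambda$. Each leaves the state $\det(\rho)^m\nu_\eta(\rho)$. With $B=\|W\|I-W$, the probability of the outcome together with $\btau_m=dm+j$ is therefore
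\[
f^\mu\det(\rho)^me^{-\|W\|}\sum_{\eta\vdash j,\ \eta_d=0}\tr\big(\phi_\eta(B)\,\nu_\eta(\rho)\big)\,\Lambda_{\mu,m}(\dd W).
\]
Since $B$ is singular, $\phi_\eta(B)=0$ whenever $\eta_d>0$. So the sum equals $\tr(\rho B)^j/j!$ by~\eqref{eq:exp}. Now sum over $j$ and use~\eqref{eq:factor}.
\end{proof}

\subsection{Optimality}

\begin{lemma}[Vanishing at the boundary]\label{lem:support}
Let $0\preceq M\preceq I$ act on $n$ qudits, and let $\rho_{U,x}$ be the state proportional to $U\,\mathrm{diag}(1,\ldots,1,x)\,U^\dagger$. Suppose that for each $U$ in a nonempty open subset of $U(d)$, we have $\tr(M\rho_{U,x}^{\otimes n})=O(x^m)$ as $x\to0$. Then
\[
M\preceq\sum_{\lambda\vdash n,\ \lambda_d\ge m}\Pi_\lambda.
\]
Consequently, $\tr(M\rho^{\otimes n})\le\Pr[\btau_m\le n]$ for every $\rho$.
\end{lemma}

\begin{proof}
On the subspace $\mathrm{Sp}_\lambda\otimes\nu_\lambda(U)\ket{T^\lambda}$, the state $\rho_{U,x}^{\otimes n}$ has eigenvalue $x^{\lambda_d}/(d-1+x)^n$. If $\lambda_d<m$, the hypothesis forces the positive operator $M$ to annihilate this subspace. This holds for $U$ in an open set, and hence for all $U$, since $U(d)$ is connected and $\nu_\lambda$ is real analytic. By irreducibility, these subspaces span the range of $\Pi_\lambda$. So $M$ is supported on the diagrams with $\lambda_d\ge m$, and $M\preceq I$ finishes the proof.
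\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Lemma~\ref{lem:law} with $\mu=\varnothing$ shows that the outcome $(\bg_1,\ldots,\bg_m)$ has the Gaussian density. It also gives $\E[\btau_m]=dm+\E\|\bW\|-\E\tr(\rho\bW)=\E\|\bW\|$. The upper bound is Lemma~\ref{lem:wait}.

Now take any algorithm with this output distribution. Let $M_A$ be the effect for halting by time $n$ with output in a bounded set $A$. Then $\tr(M_A\rho^{\otimes n})\le\pi^{-dm}\mathrm{vol}(A)\det(\rho)^m$ for all full-rank $\rho$, so Lemma~\ref{lem:support} applies. Letting $A$ increase to the whole space gives $\Pr[\bN\le n]\le\Pr[\btau_m\le n]$.
\end{proof}

\begin{remark}[States of any rank]
Fix $\delta>0$. Answer each request for a copy with a maximally mixed state with probability $d\delta/(1+d\delta)$, and with $\rho$ otherwise. After rescaling, Theorem~\ref{thm:gauss} gives $m$ exact samples from $\mathcal N((\rho+\delta I)^{-1})$. By Wald's identity, this uses at most $(\sqrt d+\sqrt m)^2/\delta$ copies of $\rho$ in expectation, even if $\rho$ is singular.
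\end{remark}

\subsection{From Gaussians to copies}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
Form $\bW$ from the $d+a$ samples. Let $\Gamma=\sum_{\mu\vdash k}C_a(\mu)\Pi_\mu\succeq0$. For $W$ with eigenvalues $w_1\ge\cdots\ge w_d>0$, define
\[
\Xi(W)=\int_0^{w_d}\frac{t^{k-1}}{(k-1)!}\cdot\frac{\det(W-tI)^a}{\det(W)^a}\cdot\Gamma\,\big((W-tI)^{-1}\big)^{\otimes k}\,\dd t\ \succeq\ 0.
\]
The algorithm prepares $\Xi(\bW)$, and fails with probability $1-\tr\Xi(\bW)$.

We must check that $\tr\Xi(W)\le1$. The hook-content formula gives $f^\mu C_a(\mu)=k!\,s_{\mu'}(I_a)$, where $\mu'$ is the transposed diagram. By the dual Cauchy identity, $\tr(\Gamma X^{\otimes k})$ is therefore $k!$ times the $k$-th elementary symmetric polynomial in the eigenvalues of $X\otimes I_a$. For each $i$, choose $a$ independent uniform points in $[0,w_i]$. The trace of the integrand is then
\[
\frac kt\cdot\Pr[\text{exactly $k$ of the $da$ points lie in }[0,t]].
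\]
For $t<w_d$, this is the density of the $k$-th smallest point. So its integral is at most $1$.

To compute the mean, use~\eqref{eq:density} and substitute $Z=W-tI$. Since $\tr(\rho)=1$,
\[
\E[\Xi(\bW)]=\int_0^\infty\frac{t^{k-1}e^{-t}}{(k-1)!}\,\dd t\cdot\det(\rho)^{d+a}\int e^{-\tr(\rho Z)}\,\Gamma\,(Z^{-1})^{\otimes k}\,\gamma_{d+a}(\dd Z).
\]
By~\eqref{eq:inverse}, this equals $\sum_{\mu_1\le a}\Pi_\mu\rho^{\otimes k}$.

The failure probability is thus $\Pr[\blambda_1^{(k)}>a]$. Changing one letter changes the length of the longest weakly increasing subsequence by at most $1$. The last claim now follows from~\eqref{eq:ow} and McDiarmid's inequality.
\end{proof}

\part{Applications}

\section{Classical transmission and transposition}\label{sec:send}

\subsection{The upper bound}

\begin{definition}[Transmission algorithm]
Given $k\ge1$:
\begin{enumerate}
\item The sender sets $\bmu=\blambda^{(k)}$ and $\boldsymbol m=\bmu_1+d$, and continues until time $\btau_{\boldsymbol m}$.
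\item The sender performs the Wishart measurement for $(\bmu,\boldsymbol m)$ and sends $(\bmu,\bW)$.
\item The receiver prepares $\Pi_{\bmu}(\bW^{-1})^{\otimes k}/\big(f^{\bmu}s_{\bmu}(\bW^{-1})\big)$.
\end{enumerate}
\end{definition}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:send}]
Write $m=\mu_1+d$. By Lemma~\ref{lem:law} and~\eqref{eq:inverse}, the average output is
\[
\sum_{\mu\vdash k}C_{m-d}(\mu)\det(\rho)^m\int e^{-\tr(\rho W)}\,\Pi_\mu(W^{-1})^{\otimes k}\,\gamma_m(\dd W)=\sum_{\mu\vdash k}\Pi_\mu\rho^{\otimes k}=\rho^{\otimes k}.
\]
Since $d\alpha_1\ge1$, equation~\eqref{eq:ow} gives $\E[\boldsymbol m]\le d+k\alpha_1+2\sqrt k\le(\sqrt d+\sqrt{k\alpha_1})^2$. Now apply Lemma~\ref{lem:wait} and $\tr(\rho^{-1})\le d/\alpha_d$.
\end{proof}

\subsection{The lower bounds}

Fix an algorithm whose average output is $(\rho^T)^{\otimes k}$. A measure-and-prepare algorithm gives one by transposing the prepared state. An estimator as in Theorem~\ref{thm:cost} gives one with $k=1$ by preparing $\hrho^T$. So the two lemmas below prove Theorem~\ref{thm:cost} and complete the proof of Theorem~\ref{thm:send}.

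Let $\Psi_n$ be the completely positive map on $n$ qudits which gives the output on the event $\bN\le n$. Then
\begin{equation}\label{eq:dominated}
\Psi_n(\sigma^{\otimes n})\preceq(\sigma^T)^{\otimes k}
\end{equation}
for all full-rank states $\sigma$, and hence for all states by continuity.

\begin{lemma}
We have $\Pr[\bN\le n]\le\Pr[\btau_1\le n]$ for all $n$. Hence $\E[\bN]\ge\E[\btau_1]=\tr(\rho^{-1})$.
\end{lemma}

\begin{proof}
By discarding outputs, assume $k=1$. Let $G$ be a Kraus operator of $\Psi_n$. By~\eqref{eq:dominated}, $G$ maps $H^{\otimes n}$ into $\overline H$ for every hyperplane $H\subset\C^d$. We claim that $G$ vanishes on $H^{\otimes n}$.

Fix $u,x_1,\ldots,x_n\in\C^d$. For a linear form $\xi(x)=\sum_i\xi_ix_i$, set
\[
p(\xi)=G\bigotimes_{j=1}^n\big(\xi(u)\,x_j-\xi(x_j)\,u\big).
\]
Each factor lies in $\ker\xi$, so $\sum_i\overline{\xi_i}\,p(\xi)_i=0$ for all $\xi$. Since $p$ is holomorphic, differentiating in $\overline{\xi_i}$ shows that $p=0$. Choosing $\xi(u)=1$ and $x_j\in\ker\xi$ proves the claim.

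Thus the effect $M$ of the event $\bN\le n$ has $\tr(M\rho_{U,0}^{\otimes n})=0$ for every $U$. So Lemma~\ref{lem:support} applies with $m=1$. Finally, $\E[\btau_1]=\E\|\bg_1\|_2^2=\tr(\rho^{-1})$ by Theorem~\ref{thm:gauss}.
\end{proof}

\begin{lemma}
We have $\E[\bN]\ge k\alpha_1/\alpha_d$.
\end{lemma}

\begin{proof}
Assume $\E[\bN]<\infty$ at $\rho$. After conjugating the inputs and outputs by fixed unitaries, we may take $\rho=\mathrm{diag}(\alpha)$. Let $X=\ket1\bra d$, and let $O=X_1+\cdots+X_k$ act on the output. Let $\Delta_n$ be the derivative of the polynomial $\sigma\mapsto\tr(O\,\Psi_n(\sigma^{\otimes n}))$ at $\rho$ in the complex direction $X$.

\paragraph{Step 1: $|\Delta_n|^2\le\E[\bN]\cdot k\alpha_d/\alpha_1$.} Dilate the first $n$ rounds to a unitary on the copies and a workspace in a fixed state $\omega$. Set $\Omega=\omega\otimes\rho^{\otimes n}$. In the Heisenberg picture, the events $\bN=i$ are orthogonal projectors $Q_i$. The operator $O$, applied to the output on the event $\bN=i$, becomes an operator $O_i=Q_iO_iQ_i$. Both $Q_i$ and $O_i$ act only on the workspace and the first $i$ copies.

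Let $\widetilde O=\sum_{i\le n}O_i$ and $P_j=I-\sum_{i<j}Q_i$. Let $L_j$ be $L=X/\alpha_1$ acting on copy $j$. Since $\rho L=X$, the product rule gives
\[
\Delta_n=\sum_{i\le n}\sum_{j\le i}\tr(\Omega L_jO_i)=\tr(\Omega S\widetilde O),\qquad S=\sum_{j=1}^nL_jP_j.
\]
The projector $P_j$ does not act on copies $j,j+1,\ldots$, and $\tr(\rho L)=0$. So every cross term in $\tr(\Omega SS^\dagger)$ vanishes on tracing out its later copy, and
\[
\tr(\Omega SS^\dagger)=\sum_{j=1}^n\Pr[\bN\ge j]\cdot\tr(\rho LL^\dagger)\le\E[\bN]/\alpha_1.
\]
By~\eqref{eq:dominated}, $\tr(\Omega\widetilde O^\dagger\widetilde O)\le\tr(O^\dagger O\rho^{\otimes k})=k\alpha_d$. Step 1 follows by Cauchy--Schwarz.

\paragraph{Step 2: $\Delta_n\to k$.} The derivative of $\tr(O(\sigma^T)^{\otimes k})$ in direction $X$ is $k\tr(XX^T)=k$. By linearity, it suffices to show the following. Fix a traceless Hermitian $H$ and a unit vector $\ket v$. Let $\sigma=\rho+\theta H$, with $\theta$ small enough that $\sigma\succeq\rho/2$, and set
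\[
r_n(\theta)=\bra v\Big((\sigma^T)^{\otimes k}-\Psi_n(\sigma^{\otimes n})\Big)\ket v\ge0.
\]
We claim that $r_n'(0)\to0$.

First, $r_n(0)\le\Pr[\bN>n]=o(1/n)$. Next, the second derivative of $\sigma^{\otimes n}$ is $\sigma^{\otimes n}Y$, where $Y=\sum_{i\ne j}Z_iZ_j$ and $Z=\sigma^{-1}H$. Since $\tr(\sigma Z)=0$,
\[
\|\sigma^{\otimes n}Y\|_1\le\tr(\sigma^{\otimes n}YY^\dagger)^{1/2}=\sqrt{2n(n-1)}\,\tr(\sigma ZZ^\dagger).
\]
So $|r_n''|\le cn$ for a constant $c$ independent of $n$ and $\theta$. Taylor's theorem and $r_n(\pm h)\ge0$ give $|r_n'(0)|\le r_n(0)/h+cnh/2$. Taking $h=\epsilon/n$ shows that $\limsup_n|r_n'(0)|\le c\epsilon/2$ for every $\epsilon>0$, which proves the claim.

The two steps together give $k^2\le\E[\bN]\cdot k\alpha_d/\alpha_1$.
\end{proof}

\section{The Scrooge ensemble}

\begin{proof}[Proof of Theorem~\ref{thm:scrooge}]
Apply Theorem~\ref{thm:gauss} with $m=d$, and output the eigenvector of $\bW$ with the least eigenvalue. We find its law by the shift which is commonly used for the least eigenvalue of a square Wishart matrix.

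The density of $\bW$ is proportional to $e^{-\tr(\rho W)}$. Write $W=tI+Z$, where $t$ is the least eigenvalue, $v$ is its eigenvector, and $Z$ is positive definite on $v^\perp$. By the Weyl integration formula, $\dd W$ is a constant multiple of $\det(Z)^2\,\dd t\,\dd Z\,\dd v$. Integrate over $t$ and $Z$, using~\eqref{eq:density} in dimension $d-1$ with $a=2$. The density of $v$ is then proportional to $\det(\rho|_{v^\perp})^{-(d+1)}$, where $\rho|_{v^\perp}$ is the compression of $\rho$ to $v^\perp$. By Cramer's rule, $\det(\rho|_{v^\perp})=\det(\rho)\bra v\rho^{-1}\ket v$. This gives~\eqref{eq:scrooge}.

For the lower bound, cover the pure states by the sets $A_j=\{v:|v_j|\ge1/\sqrt d\}$. Let $M_j$ be the effect for halting by time $n$ with output in $A_j$. Suppose $\|U\ket d-\ket j\|_2<1/(2\sqrt d)$. Then $\bra v\rho_{U,x}^{-1}\ket v=\Omega(1/x)$ uniformly on $A_j$, so the density~\eqref{eq:scrooge} is $O(x^d)$ there. By Lemma~\ref{lem:support}, each $M_j$ is supported on the diagrams with $\lambda_d\ge d$. The effect of the event $\bN\le n$ is at most $\sum_jM_j$, so it is supported there too. Since it is also at most $I$, we get $\Pr[\bN\le n]\le\Pr[\btau_d\le n]$.
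\end{proof}

\part{The Wishart measurement is a POVM}

\section{Proof of the Main Lemma}\label{sec:main}

Fix an admissible pair $(\mu,m)$ and write $\Lambda=\Lambda_{\mu,m}$. For every diagram $\eta$, define
\[
\chi_\eta(B)=\frac{\tr\phi_\eta(B)}{\dim V_\eta},\qquad b_\eta=\int e^{-\|W\|}\,\chi_\eta\big(\|W\|I-W\big)\,\Lambda(\dd W).
\]
Note that $b_\eta=0$ if $\eta_d>0$. The measure $\Lambda$ is invariant under unitary conjugation, so $\int M_\lambda(\dd W)$ is a scalar by Schur's lemma. It therefore suffices to prove
\begin{equation}\label{eq:goal}
b_\eta=f^{(\eta+m-e_d)/\mu}\qquad\text{whenever }\eta_d=0.
\end{equation}
We will show that both sides solve the same triangular system of equations.

\paragraph{Step 1: two polynomial identities.} Summing~\eqref{eq:exp} over $j$ and averaging over conjugation gives
\begin{equation}\label{eq:generating}
\int_{U(d)}e^{\tr(RUBU^\dagger)}\,\dd U=\sum_\eta\chi_\eta(B)\,s_\eta(R).
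\end{equation}
Replacing $B$ with $B+sI$ multiplies the left-hand side by $e^{s\tr R}$. Comparing coefficients using~\eqref{eq:pieri}, we get
\begin{equation}\label{eq:binomial}
\chi_\eta(B+sI)=\sum_{\theta\subseteq\eta}f^{\eta/\theta}\,\frac{s^{|\eta|-|\theta|}}{(|\eta|-|\theta|)!}\,\chi_\theta(B).
\end{equation}
Let $s_\mu(\partial)$ be the constant-coefficient differential operator in the Hermitian matrix $B$ which satisfies $s_\mu(\partial)e^{\tr(RB)}=s_\mu(R)e^{\tr(RB)}$. Apply it to~\eqref{eq:generating} and set $B=tI$. The left-hand side becomes $s_\mu(R)e^{t\tr R}$. So for $\lambda\supseteq\mu$,
\begin{equation}\label{eq:skew}
\big(s_\mu(\partial)\chi_\lambda\big)(tI)=f^{\lambda/\mu}\,\frac{t^{|\lambda|-|\mu|}}{(|\lambda|-|\mu|)!}.
\end{equation}

\paragraph{Step 2: a convolution.} Let $\eta$ be any diagram and let $\lambda=\eta+m$. Define
\[
F(B)=\int_{W\prec B}\chi_\eta(B-W)\,\Lambda(\dd W).
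\]
By~\eqref{eq:gamma}, the Laplace transform of $\chi_\eta\cdot1_{B\succ0}$ is $\det(R)^{-d}s_\eta(R^{-1})$. By~\eqref{eq:laplace} and Tonelli's theorem, the Laplace transform of $F$ is
\[
s_\mu(R)\det(R)^{-m}\cdot\det(R)^{-d}s_\eta(R^{-1})=s_\mu(R)\cdot\det(R)^{-d}s_\lambda(R^{-1}).
\]
This is also the Laplace transform of the distribution $s_\mu(\partial)(\chi_\lambda\cdot1_{B\succ0})$. By uniqueness of Laplace transforms, $F=s_\mu(\partial)\chi_\lambda$ almost everywhere on the open cone $B\succ0$.

The measure $\Lambda$ is finite on bounded sets. It gives no mass to $\{\|W\|=t\}$, since it is absolutely continuous with respect to $\gamma_m$. By dominated convergence, $F$ is continuous at $tI$ for each $t>0$. So~\eqref{eq:skew} gives
\begin{equation}\label{eq:fixed}
\int_{\|W\|<t}\chi_\eta(tI-W)\,\Lambda(\dd W)=f^{\lambda/\mu}\,\frac{t^{|\lambda|-|\mu|}}{(|\lambda|-|\mu|)!}.
\end{equation}

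\paragraph{Step 3: first passage.} Integrate~\eqref{eq:fixed} against $e^{-t}\,\dd t$. On the left, substitute $t=\|W\|+s$ and apply~\eqref{eq:binomial} with $B=\|W\|I-W$. All terms are nonnegative, and we obtain
\begin{equation}\label{eq:system1}
\sum_{\theta\subseteq\eta,\ \theta_d=0}b_\theta\cdot f^{\eta/\theta}=f^{(\eta+m)/\mu}.
\end{equation}

On the other hand, $\mu_d<m$. So every path from $\mu$ to $\eta+m$ has a first diagram whose last row has length $m$. This diagram is $\theta+m$ for some $\theta\subseteq\eta$ with $\theta_d=0$, and the diagram before it is $\theta+m-e_d$. The number of ways to finish the path is $f^{(\eta+m)/(\theta+m)}=f^{\eta/\theta}$. Hence
\begin{equation}\label{eq:system2}
\sum_{\theta\subseteq\eta,\ \theta_d=0}f^{(\theta+m-e_d)/\mu}\cdot f^{\eta/\theta}=f^{(\eta+m)/\mu}.
\end{equation}
When $\eta_d=0$, the term $\theta=\eta$ appears in both~\eqref{eq:system1} and~\eqref{eq:system2} with coefficient $f^{\eta/\eta}=1$. Induction on $|\eta|$ now proves~\eqref{eq:goal}, and with it the Main Lemma. \qed

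\end{document}
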